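# Exact Local Convergence-Rate Limits of Lipschitz Static Output Feedback for a Class of Two-Dimensional Systems: Application to Power Converters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cisneros, Fang, He and Ortega recently designed static voltage-feedback controllers for the Buck, Boost and Buck-Boost converters. We determine how much faster such controllers can be made. For smooth two-dimensional single-input single-output systems whose linearization is observable and has a nonzero input vector, we compute the supremum of the local exponential convergence rate over *all Lipschitz* time-invariant static output feedbacks. It can exceed the pole-placement limit, and can be infinite. For the lossless averaged converters, with a smooth static load and an unsaturated equilibrium, discontinuous laws do not raise it. For the Buck, the published controller is optimal when suitably tuned. For the Boost and Buck-Boost, the supremum, whenever positive, is *more than twice* the rate of every smooth law. The published controller approaches it if its gain is made periodic in the logarithm of the voltage error. Finally, we give a third-order linear plant that is unstable under every smooth static output feedback and globally exponentially stable under a Lipschitz one.

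## I. Introduction and Background on Static Output Feedback

Feeding back a fixed function of one measured signal is the simplest way to regulate a physical system. For power converters, such laws can be obtained by *Interconnection and Damping Assignment Passivity-Based Control* (IDA-PBC) [2], [3]. This was done for the Boost converter with a resistive load in [4]; see also [5]. In [1], Cisneros, Fang, He and Ortega gave a procedure for two-dimensional systems and applied it to the three basic converters, feeding any static load with positive incremental conductance at the set point.

The Buck-Boost response simulated in [1] is oscillatory. We ask whether this is due to the design or to the use of static voltage feedback. For smooth laws, the root locus gives the best convergence rate. We show that nonsmooth laws can do better, and find exactly how much better.

The known ways around the root locus include time-varying gains [6], [7], delays [8], and gains switched according to the state [9]. These need a clock, memory or further measurements. Nonlinear static laws are known to lower the cost under input constraints [10]. The closest work on time-invariant laws concerns an oscillator with sublinear, non-Lipschitz friction, where exceptional orbits stop in finite time [11], [12]. Here the rate must hold for *all* nearby initial conditions. We know of no earlier determination of the optimum in this sense.

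Our contributions are the following. The converter results concern the averaged models of Section III, under Assumption 1.

- **G1.** We compute the optimal local rate of Lipschitz static output feedback for two-dimensional systems with observable linearization and nonzero input vector.
- **G2.** We prove that no static voltage feedback, even a discontinuous one, improves the local rate of the suitably tuned Buck controller of [1].
- **G3.** For the Boost and Buck-Boost, we find the exact load condition for exponential stabilization and the optimal local rate. For a Boost feeding a resistor and a constant power load, this rate is at least four times that of every controller certified in [1].
- **G4.** In the class of G1, nonsmoothness affects the rate but not exponential stabilizability. We show that this fails in dimension three.

Section II contains the general result. Section III recalls the converter models and Section IV gives their limits. Section V presents the third-order example, and Section VI concludes. Auxiliary lemmas and the remaining proofs are in the appendices.

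**Notation.** A star denotes evaluation at the equilibrium, $\tilde x:=x-x_\star$, and $[s]_+:=\max\{s,0\}$. Plants are smooth, but control laws need not be. The letter $c$ denotes positive constants that do not depend on the solution considered.

## II. Optimal Rate of Static Output Feedback

Consider

$$\dot x=f(x,u),\qquad x\in\mathbb R^2,\quad u\in\mathbb R,\tag{1}$$

with measured output $x_2$ and $f(x_\star,u_\star)=0$. A law $u=\hat u(x_2)$, with $\hat u(x_{2\star})=u_\star$, *achieves the rate* $\lambda>0$ if there are $M,r>0$ such that all closed-loop solutions satisfy

$$|\tilde x(0)|\le r\ \Longrightarrow\ |\tilde x(t)|\le Me^{-\lambda t}|\tilde x(0)|,\qquad t\ge0.\tag{2}$$

Let $\Lambda_S$ and $\Lambda_L$ be the suprema of the rates achieved by smooth and by Lipschitz laws, respectively, with $\sup\emptyset:=0$.

**Proposition 1.** Let $(A,B)$ be the linearization of (1) at $(x_\star,u_\star)$. Assume $A_{21}\ne0$ and $B\ne0$. If $B_2\neq0$, define

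$$z:=A_{11}-A_{21}B_1/B_2,\qquad \Delta:=\det(zI-A),$$

so that $z$ is the zero of the linearization. The optimal rates are as follows.

| Case | Condition | $\Lambda_S$ | $\Lambda_L$ |
|---|---|---|---|
| **C1** | $B_2=0$ | $[-\frac12\operatorname{tr}A]_+$ | $[-\frac12\operatorname{tr}A]_+$ |
| **C2** | $B_2\ne0,\ \Delta\le0$ | $[-z]_+$ | $[-z]_+$ |
| **C3** | $B_2\ne0,\ \Delta>0,\ z\le0$ | $\sqrt\Delta-z$ | $\infty$ |
| **C4** | $B_2\ne0,\ \Delta>0,\ z>0$ | $[\sqrt\Delta-z]_+$ | $[\Delta/z-z]_+$ |

*Proof.* By Lemma 2 of Appendix A, it suffices to treat the linearized plant, with linear or globally Lipschitz laws and $r=\infty$.

In **C1**, a linear gain assigns the closed-loop determinant freely and leaves the trace unchanged. This gives $\Lambda_S$. The divergence of the closed-loop field is $\operatorname{tr}A$ for every law, so Lemma 3(ii) gives the same value for $\Lambda_L$.

Now let $B_2\ne0$. In the coordinates $y:=\tilde x_2$ and $\eta:=A_{21}(\tilde x_1-B_1\tilde x_2/B_2)$, the closed loop is

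$$\dot\eta=z\eta-\Delta y,\qquad \dot y=\eta-\varphi(y).\tag{3}$$

Choosing the law amounts to choosing $\varphi$, with $\varphi(0)=0$.

*Step 1: linear laws.* For $\varphi=\kappa y$, the characteristic polynomial is $(s-z)(s+\kappa)+\Delta$. If $\Delta\le0$, it has a real root not smaller than $z$, and its roots tend to $z$ and $-\infty$ as $\kappa\to\infty$. If $\Delta>0$, its roots satisfy $(z-s_1)(z-s_2)=\Delta$, so one has real part at least $z-\sqrt\Delta$. This value is a double root for $\kappa=2\sqrt\Delta-z$. The formulas for $\Lambda_S$ follow.

*Step 2: bounds for Lipschitz laws.* In **C2**, the quadrant $\{\eta\ge0,\ y\ge0\}$ is forward invariant, and $\dot\eta\ge z\eta$ on it. Hence $\Lambda_L\le[-z]_+$.

In **C4**, suppose the rate $\lambda$ is achieved, and define

$$b:=\frac\Delta z-z,\qquad \sigma:=\eta-\frac\Delta z y,\qquad \gamma(y):=\Delta y-z\varphi(y).$$

Then (3) gives

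$$\dot y=\sigma+\frac\gamma z,\qquad \dot\sigma=-b\sigma-\frac{\Delta}{z^2}\gamma,\qquad \frac{d}{dt}(\eta-zy)=-\gamma.$$

Every zero of $\gamma$ yields an equilibrium, so $\gamma$ has a constant sign on each open half-line. If $\gamma<0$ for $y>0$, the set $\{y\ge0,\ \eta-zy\ge1\}$ is forward invariant, contradicting (2). The other half-line is symmetric. Thus $y\gamma(y)\ge0$.

The function

$$W:=\frac12\sigma^2+\frac\Delta{z^2}\int_0^y\gamma(s)\,ds$$

therefore satisfies $\frac12\sigma^2\le W\le c(\eta^2+y^2)$ and

$$\dot W=-b\sigma^2+\frac\Delta{z^3}\gamma^2\ \ge\ -2[b]_+W.$$

Comparison with (2) gives $\lambda\le[b]_+$.

*Step 3: construction for* **C3** *and* **C4**. Fix $\lambda>0$ below the claimed value of $\Lambda_L$. Choose $a>[z]_+$ and $\epsilon>0$ such that

$$\frac\Delta{a+2\epsilon}-z\ge\lambda.\tag{4}$$

Set $c_0:=\Delta+|z|(a+\epsilon)$ and $N:=2c_0/\epsilon$. For a positive integer $m$, define

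$$\psi(y):=\int_0^y\Big[a+N\cos^{2m}\big(\pi\log_2|s|\big)\Big]ds.$$

This function is odd, $\psi(2y)=2\psi(y)$, and $\psi'(2^n)=a+N$ for all integers $n$. By dominated convergence, $\psi(y)/y\to a$ uniformly on $[1,2]$ as $m\to\infty$. We can thus fix $m$ so that

$$a\le\psi(y)/y\le a+\epsilon,\qquad y\neq0.$$

Put $\nu(y):=\Delta y-z\psi(y)$. Then $|\nu(y)|\le c_0|y|$, and $\nu/\psi\ge\lambda$ by (4). The control law is

$$\varphi(y):=\psi(y)+\frac{\nu(y)}{\psi'(y)},\qquad\varphi(0):=0.\tag{5}$$

It is odd, smooth away from zero, and satisfies $\varphi(2y)=2\varphi(y)$. Hence it is globally Lipschitz.

With $\xi:=\eta-\psi(y)$, the closed loop becomes

$$\dot\xi=-(\psi'(y)-z)\,\xi,\qquad \dot y=\xi-\frac{\nu(y)}{\psi'(y)}.\tag{6}$$

Along a nonzero solution the zeros of $y$ are isolated, so (6) holds almost everywhere. Since $0<a-z\le\psi'-z\le a+N-z$, the signal $\xi$ keeps its sign. By oddness we may assume $\xi\ge0$. Then $\xi$ is nonincreasing, and

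$$\xi(t)\le e^{-(a-z)t}\xi(0),\qquad \xi(t)\le c\int_t^{t+1}\xi(s)\,ds.\tag{7}$$

Also, $y$ cannot pass from nonnegative to negative values. A solution therefore has at most two phases. It suffices to prove (2) within each phase for $|\xi|+|y|$, which is comparable to the norm of the state.

*Step 4: the phase $y<0$.* Let this phase occupy $[0,T)$, with $T\le\infty$. From (6),

$$\frac d{dt}|\psi(y)|=-\psi'\xi+\nu\le-\lambda|\psi(y)|,$$

so $|y(t)|\le ce^{-\lambda t}|y(0)|$. Moreover $\dot y\ge\xi$, so (7) gives $\xi(t)\le c|y(t)|$ whenever $t+1\le T$. The remaining interval has length at most one, and $\xi$ does not increase on it. This proves the estimate in this phase.

*Step 5: the phase $y\ge0$.* Restart time at the beginning of this phase. For a nonzero solution, $y(t)>0$ for $t>0$. The signal $\eta=\xi+\psi(y)$ is comparable to the norm of the state, and

$$\dot\eta=z\xi-\nu\le-\lambda\eta+|z+\lambda|\,\xi.$$

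By (7), $\eta(t)/\eta(0)\to0$ uniformly over all solutions. Integrating the second equation of (6) over $[0,1]$ and using (7) also gives $\eta(0)\le c\max_{[0,1]}y$. Hence there is $T_0\ge1$, independent of the solution, such that

$$2y(t)\le\max_{[0,1]}y,\qquad t\ge T_0.$$

Fix $t\ge T_0$ and take the integer $n$ with $y(t)<2^n\le2y(t)$. There is a last time $\tau<t$ at which $y(\tau)=2^n$, and necessarily $\dot y(\tau)\le0$. By (6),

$$\xi(t)\le\xi(\tau)\le\frac{\nu(2^n)}{a+N}\le\frac{2c_0}{N}\,y(t)=\epsilon\,y(t).$$

Thus $\eta\le(a+2\epsilon)y$ for all $t\geq T_0$, and (4) gives

$$\dot\eta=z\eta-\Delta y\le-\lambda\eta .$$

On $[0,T_0]$ the state grows by at most a fixed factor. This proves (2). ∎

**Remark 1.** The law (5) makes the curve $\eta=\psi(y)$ invariant and attractive, as in immersion and invariance [13]. For $\psi=ay$, the rate *along* the curve is $\Delta/a-z$ and the rate *towards* it is $a-z$. Balancing them gives $\Lambda_S$. Narrow peaks of $\psi'$ remove this trade-off: they barely move the curve, but they hold the output until the state is close to it. Such sticking is familiar from gradient flows with "wiggly" energies [14], [15]. Here it is repeated at every scale.

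**Remark 2.** The table shows that $\Lambda_L>0$ if and only if $\Lambda_S>0$. Case **C3** includes the oscillator $\ddot q+\varphi(\dot q)+q=0$. There, linear damping cannot exceed the rate one, whereas the passive Lipschitz friction (5) can achieve any rate.

**Remark 3.** The improvement survives small perturbations. For $\lambda<\Lambda_L$, Lemmas 1 and 2 give a Lipschitz law for which, locally, input errors bounded by a small $\varepsilon$ yield

$$|\tilde x(t)|\le M\big(e^{-\lambda t}|\tilde x(0)|+\varepsilon\big),$$

with $M$ independent of $\varepsilon$. This covers measurement noise. It also shows that a smooth approximation of the law retains the rate $\lambda$ down to any prescribed accuracy.

## III. The Power Converter Models

### A. Normalized models

We use the averaged models of [1]. The states $x_1$ and $x_2$ are the scaled inductor current and capacitor voltage, and $h(x_2)$ is the scaled load current. Time is measured in units of $\sqrt{LC}$, and $u\in[0,1]$.

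- Buck converter:
$$\dot x_1=u-x_2,\qquad \dot x_2=x_1-h(x_2).\tag{8}$$
- Boost converter, with $g(x_2)=x_2$, and Buck-Boost converter, with $g(x_2)=x_2+1$:
$$\dot x_1=1-g(x_2)u,\qquad \dot x_2=x_1u-h(x_2).\tag{9}$$

For a source voltage $E$, a conductance $G>0$ in parallel with a constant power load $P_{\rm cpl}\ge0$ gives

$$h(x_2)=\mathsf Rx_2+\frac{\mathsf P}{x_2},\qquad \mathsf R=G\sqrt{\frac LC},\qquad \mathsf P=\frac{P_{\rm cpl}}{E^2}\sqrt{\frac LC}.\tag{10}$$

### B. Equilibria and admissible laws

For (8), $x_{1\star}=h_\star$ and $u_\star=x_{2\star}$. For (9), define

$$p:=gh,\qquad b:=\frac{p'}g=h'+\frac hg .$$

Then $x_{1\star}=p_\star$ and $u_\star=1/g_\star$.

**Assumption 1.** The function $h$ is smooth near $x_{2\star}>0$, and $h_\star>0$ and $0<u_\star<1$.

Since relay laws are common in power electronics, we also define $\Lambda_M$. It is the supremum of the rates achieved by *measurable* laws with values in $[0,1]$, where (2) is required of all Filippov solutions. Clearly $\Lambda_S\le\Lambda_L\le\Lambda_M$.

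## IV. Performance Limits of the Power Converters

### A. Buck converter

**Proposition 2.** For (8), under Assumption 1,

$$\Lambda_S=\Lambda_L=\Lambda_M=[h'_\star/2]_+.$$

If $h'_\star>0$, the law $\hat u=x_2-k(h-h_\star)$ of [1], with any $k>h'_\star/4$, achieves every rate below $h'_\star/2$.

*Proof.* The divergence of (8) is $-h'(x_2)$ for every voltage feedback, so Lemma 3(ii) bounds $\Lambda_M$. The stated law gives the characteristic polynomial $s^2+h'_\star s+kh'_\star$, whose roots have real part $-h'_\star/2$. ∎

**Remark 4.** The hypothesis $h'_\star>0$ of [1] is thus necessary for exponential stabilization of the Buck. The change of sign of $k$ suggested in [1, Remark 6] for $h'_\star<0$ cannot work, since the closed-loop Jacobian keeps a positive trace.

### B. Boost and Buck-Boost converters

The controller of [1] is

$$\hat u(x_2)=\frac{k\,h(x_2)}{p(x_2)+(k-1)p_\star}.\tag{11}$$

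It is certified there for $h'_\star>0$ and constant gains $k\ge1+h_\star/(h'_\star g_\star)=b_\star/h'_\star$.

**Proposition 3.** Consider (9) under Assumption 1. If $b_\star\le0$, then $\Lambda_M=0$. If $b_\star>0$, the following hold.

**S1.** The optimal rates are

$$\Lambda_S=\frac{b_\star}{1+\sqrt{1+b_\star p_\star}},\qquad \Lambda_L=\Lambda_M=b_\star>2\Lambda_S.$$

**S2.** The law (11) with $k=\frac12(1+\sqrt{1+b_\star p_\star})$ achieves every rate below $\Lambda_S$. If $h'_\star>0$, no constant gain $k\ge b_\star/h'_\star$ achieves a rate above $h'_\star/2$.

**S3.** For each $\lambda\in(0,b_\star)$ there is a gain schedule $k(x_2)$ for which (11) is Lipschitz near $x_{2\star}$ and achieves the rate $\lambda$. The schedule is periodic in $\log|\tilde x_2|$ and takes values in a compact subset of $(1,\infty)$. Near $x_\star$, the closed loop has the port-Hamiltonian form

$$\dot x=\hat u\begin{bmatrix}0&-1\\[2pt]1&-\dfrac h{k-1}\end{bmatrix}\nabla P,\qquad P=\frac12\tilde x_1^2+\int_{x_{2\star}}^{x_2}\Big(1-\frac1k\Big)\frac{p-p_\star}{h}\,ds,\tag{12}$$

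and $P$ has a strict local minimum at $x_\star$.

*Proof.* See Appendix B. ∎

**Remark 5.** For the load (10), the hypothesis of [1] is $\mathsf P<\mathsf Rx_{2\star}^2$. For the Buck-Boost, the exact condition $b_\star>0$ reads $\mathsf P<\mathsf Rx_{2\star}^2(2x_{2\star}+1)$. For the Boost, $b\equiv2\mathsf R$, so no condition on $\mathsf P$ is needed. Its optimal rate in physical time is **$2G/C$**, independently of $L$, $E$, $P_{\rm cpl}$ and the set point. By **S2**, the gains certified in [1] give at most $G/(2C)$.

### C. Numerical values

The table evaluates the formulas, in $\mathrm s^{-1}$, for the circuit of [1]: $E=24$ V, $L=1$ mH, $C=330\ \mu$F, $1/G=60\ \Omega$ and $P_{\rm cpl}=1.2$ W.

| Converter | Set point | Best gain certified in [1] | Smooth laws | All static laws |
|---|---|---|---|---|
| Buck | 20 V | 20.7 | 20.7 | 20.7 |
| Boost | 30 V | 23.2 | 50.5 | 101.0 |
| Buck-Boost | 30 V | 23.2 | 38.3 | 76.8 |

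## V. A Third-Order Example

With one more state, nonsmoothness can decide stabilizability itself.

**Proposition 4.** Consider the plant with output $y$

$$\dot y=w+u,\qquad \dot w=v+2y,\qquad \dot v=-w+8y,\tag{13}$$

whose transfer function is $(s^2+1)/(s^3-s-8)$. Every smooth law $\hat u(y)$ with $\hat u(0)=0$ leaves the origin unstable. However, for $\delta=1/100$ and all sufficiently large $K$, the globally Lipschitz law

$$\hat u(y)=-Ky\left[\delta+(1-\delta)\sin^2\!\left(\frac{\pi\ln|y|}{\ln(1+\delta)}\right)\right],\qquad \hat u(0)=0,$$

makes the origin globally exponentially stable.

*Proof.* See Appendix C. ∎

**Remark 6.** The same conclusion holds on an open set of plants. Perturb the transfer function slightly, keeping its degrees, so that the numerator has a negative coefficient of $s$. Under $u=-Ky$, the closed-loop polynomial has a negative constant term if $K\le0$, and a negative coefficient of $s$ if $K>0$. The Lipschitz law remains stabilizing by Lemma 1.

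## VI. Concluding Remarks and Open Problems

We have found the exact limit on the local convergence rate of static voltage feedback for the three averaged converters. The Buck controller of [1] already reaches it. The Boost and Buck-Boost controller of [1] has the right form, but with a constant gain it stays below half of the limit.

The optimal rates are suprema, and we do not claim that they are always attained. The overshoot and the Lipschitz constant of our construction may be very large. Sampling and switching ripple are not modelled, and no experiments are reported. Two questions remain: the optimal rate under a prescribed Lipschitz constant, and the characterization of the third-order plants that Lipschitz laws can stabilize.

## Appendix A. Three Standard Lemmas

**Lemma 1.** Let $F:\mathbb R^n\to\mathbb R^n$ be globally Lipschitz, and let all solutions of $\dot x=F(x)$ satisfy $|x(t)|\le Me^{-\lambda t}|x(0)|$. For each $\lambda'\in(0,\lambda)$ there are $\mu,M'>0$ such that, for every $\varepsilon\ge0$, any absolutely continuous curve with $|\dot x-F(x)|\le\mu|x|+\varepsilon$ satisfies

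$$|x(t)|\le M'\big(e^{-\lambda't}|x(0)|+\varepsilon\big).$$

*Proof.* Choose $T$ with $Me^{-\lambda T}\le\frac12e^{-\lambda'T}$. For $\mu\le1$, Gronwall's inequality bounds the distance to the unperturbed solution on $[0,T]$ by $c(\mu|x(0)|+\varepsilon)$. Take $c\mu\le\frac12e^{-\lambda'T}$. Then $|x(T)|\le e^{-\lambda'T}|x(0)|+c\varepsilon$, and iteration gives the claim. ∎

**Lemma 2.** The number $\Lambda_L$ is the supremum of the rates achieved on the linearized plant, with $r=\infty$, by globally Lipschitz laws. The same holds for $\Lambda_S$ and linear laws.

*Proof.* Shift the equilibrium to zero. Under a Lipschitz law, (1) differs from the linearized plant by $o(|x|)$. By Lemma 1, a law achieving $\lambda$ on the linearized plant achieves every smaller rate on (1).

Conversely, let a Lipschitz law $\hat u$ achieve $\lambda$ on (1). By the Arzelà–Ascoli theorem, $\hat u(\rho\,\cdot)/\rho$ converges locally uniformly, along a sequence $\rho\to0$, to a globally Lipschitz function $\bar u$. This limit is linear if $\hat u$ is smooth. The fields $f(\rho x,\hat u(\rho x_2))/\rho$ converge locally uniformly to $Ax+B\bar u(x_2)$. Their solutions satisfy (2) with the same $M$ and $\lambda$, and radius $r/\rho$. The estimate passes to the limit. ∎

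For a bounded measurable function $\gamma$, let $\Gamma(s)$ be the closed interval between its essential lower and upper limits at $s$. Given smooth planar fields $f_0,f_1$, the Filippov solutions of

$$\dot x=f_0(x)+f_1(x)\gamma(x_2)\tag{14}$$

are the solutions of $\dot x\in f_0+f_1\Gamma(x_2)$. Let $\gamma_j$ be the convolution of $\gamma$ with a smooth probability density supported in $[-1/j,1/j]$. We call (14), with $\gamma_j$ in place of $\gamma$, the *mollified system*.

**Lemma 3.** Suppose all Filippov solutions of (14) satisfy (2), with $r$ small.

(i) Given $T,\varepsilon>0$, for all large $j$ the solutions of the mollified system with $|\tilde x(0)|\le r$ satisfy

$$|\tilde x(t)|\le Me^{-\lambda t}|\tilde x(0)|+\varepsilon,\qquad 0\le t\le T.$$

(ii) If the mollified fields all have the same divergence $D(x)$, then $\lambda\le-D(x_\star)/2$.

*Proof.* We use the closure theorem [16, §§7–8]: a uniform limit, as $j\to\infty$, of solutions of the mollified systems is a Filippov solution.

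If (i) fails for some small $\varepsilon$, take violating solutions with $j\to\infty$, and stop each when equality first holds. They are bounded and equi-Lipschitz. A subsequence converges to a Filippov solution that violates (2), a contradiction.

For (ii), apply (i) with $\varepsilon=Me^{-\lambda T}r$. The mollified flow carries the disc of radius $r$ into the disc of radius $2Me^{-\lambda T}r$, without leaving the disc of radius $2Mr$. If $D_0$ is the minimum of $D$ on the last disc, Liouville's formula gives $e^{D_0T}\le4M^2e^{-2\lambda T}$. Let $T\to\infty$ and then $r\to0$. ∎

## Appendix B. Proof of Proposition 3

The linearization of (9) is

$$A=\begin{bmatrix}0&-1/g_\star\\1/g_\star&-h'_\star\end{bmatrix},\qquad B=\begin{bmatrix}-g_\star\\p_\star\end{bmatrix}.$$

Thus $z=1/p_\star>0$ and $\Delta=z(z+b_\star)$. Proposition 1 gives the stated values of $\Lambda_S$ and $\Lambda_L$.

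### 1) The bound for measurable laws

Suppose a measurable law achieves $\lambda>0$. We show that $\lambda\le b_\star$. With $\gamma:=g\hat u-1$ and $\sigma:=x_1-p(x_2)$, the closed loop has the form (14), and

$$\dot x_1=-\gamma,\qquad g\,\dot x_2=\sigma+x_1\gamma,\qquad \dot\sigma=-\gamma-b(\sigma+x_1\gamma).\tag{15}$$

All arguments take place near $x_\star$, where $x_1$ is bounded away from zero. Below, $\rho>0$ is small.

*Sign of $\gamma$.* The point $(p(x_2),x_2)$ is an equilibrium exactly when $0\in\Gamma(x_2)$. By (2), this happens at $x_{2\star}$ and nowhere else nearby. The sets where $\Gamma\subset(0,\infty)$ and where $\Gamma\subset(-\infty,0)$ are open. Hence $\gamma$ has a constant sign, almost everywhere, on each side of $x_{2\star}$.

Suppose $\gamma<0$ on the right. Replace $\gamma$ by zero on the left, and take a Filippov solution of the modified system with $\tilde x(0)=(\rho,0)$. Along it, $\dot x_1\ge0$. Just to the left of $x_{2\star}$ we would have $g\dot x_2=x_1-p>0$, so the solution stays in $\{\tilde x_2\ge0\}$. Since $0\in\Gamma(x_{2\star})$, it also solves the original inclusion. It therefore obeys (2), which contradicts $\tilde x_1\ge\rho$. The left side is symmetric. Thus $\tilde x_2\gamma\ge0$ almost everywhere.

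*Growth of $\gamma$.* Start the mollified system at $\tilde x(0)=(0,\rho)$. By Lemma 3(i), for large $j$ the signal $\tilde x_2$ reaches $\rho/2$ while $|\tilde x|\le2M\rho$. When it first reaches any given level in $[\rho/2,\rho)$, we have $\dot x_2\le0$. At that level, (15) gives

$$\gamma_j\le-\sigma/x_1\le c\rho,$$

with $c$ independent of $\rho$ and $j$. Now $\gamma_j\to\gamma$ almost everywhere, $\rho$ is arbitrary, and the left side is symmetric. Hence $|\gamma|\le c|\tilde x_2|$ almost everywhere near $x_{2\star}$.

*Energy identities.* Define

$$V_j:=\frac12\tilde x_1^2+\int_{x_{2\star}}^{x_2}g\gamma_j\,ds,\qquad W_j:=\frac12\sigma^2+\int_{x_{2\star}}^{x_2}(1+bp)\,g\gamma_j\,ds.$$

Both are at most $c|\tilde x|^2+o(1)$, uniformly as $j\to\infty$. Along the mollified system, (15) gives

$$\dot V_j=-\gamma_j(p-p_\star)+x_1\gamma_j^2,\qquad \dot W_j=-b(1+\gamma_j)\sigma^2+(1+bp)x_1\gamma_j^2.$$

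Start at $\tilde x(0)=(\rho,0)$, where $V_j=W_j=\rho^2/2$, and fix $T>0$. By Lemma 3(i),

$$V_j(x(T)),\ W_j(x(T))\ \le\ c\rho^2e^{-2\lambda T}+o(1),\tag{16}$$

with $c$ independent of $T$.

If $b_\star<0$, then $p-p_\star$ has the sign opposite to $\tilde x_2$. Since $\gamma_j$ has the sign of $\tilde x_2$ for $|\tilde x_2|>1/j$, we get $\dot V_j\ge-o(1)$. This contradicts (16) for large $T$.

Hence $b_\star\ge0$. Fix $\bar b>b_\star$. For small $\rho$ and large $j$, we have $1+bp>0$ and $b(1+\gamma_j)\le\bar b$ on the disc $|\tilde x|\le 2M\rho$. The integral in $W_j$ converges uniformly to a nonnegative function. Therefore

$$\dot W_j\ge-\bar b\sigma^2\ge-2\bar bW_j-o(1).$$

Integrating, using (16) and letting $j\to\infty$ gives $e^{-2\bar bT}\le2ce^{-2\lambda T}$ for every $T$. Thus $\lambda\le\bar b$, and so $\lambda\le b_\star$. This proves **S1** and the claim for $b_\star\le0$.

### 2) Constant and scheduled gains

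Let $b_\star>0$, $y:=\tilde x_2$ and $\theta:=1-1/k$. For the law (11),

$$\gamma=\frac{\theta(p-p_\star)}{(1-\theta)p+\theta p_\star}=\theta g_\star b_\star z\,y+O(y^2),$$

uniformly in $k>1$. Put $\eta=\tilde x_1/g_\star+zy$. Up to terms $O(|\tilde x|^2)$, system (15) becomes (3) with

$$\varphi(y)=\Big(z+\frac{b_\star}k\Big)y.\tag{17}$$

For constant $k$, the characteristic polynomial is

$$s^2+\frac{b_\star}k s+\Big(1-\frac1k\Big)\frac{b_\star}{p_\star}.$$

The rate is thus at most $b_\star/(2k)$. There is a double root at $-b_\star/(2k)$ when $4k(k-1)=b_\star p_\star$. This proves **S2**.

For **S3**, construct (5) for a rate between $\lambda$ and $b_\star$. Write $q:=\psi(y)/y$ for $y\ne0$. By (4), $z<q<\Delta/z$. Since $\psi'>z$,

$$z<\frac{\varphi(y)}y=q+\frac{\Delta-zq}{\psi'}<\frac\Delta z=z+b_\star.$$

Hence (17) defines a gain

$$k=\frac{b_\star}{\varphi(y)/y-z}>1.$$

It is smooth and periodic in $\log|y|$, so its range is compact. At $y=0$, assign it any value in this range. The law (11) is Lipschitz because $dk/dy=O(1/|y|)$ and $\partial\hat u/\partial k=O(|y|)$. Lemma 1 shows that it achieves $\lambda$.

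Finally, (12) follows from the identities

$$g-\frac1{\hat u}=\nabla_{x_2}P,\qquad x_1-\frac h{\hat u}=\tilde x_1-\frac h{k-1}\nabla_{x_2}P.$$

The minimum of $P$ is strict because $p'_\star>0$. ∎

## Appendix C. Proof of Proposition 4

A smooth law with $\hat u'(0)=-K$ gives the characteristic polynomial $s^3+Ks^2-s+K-8$. It has a negative coefficient, and hence a root with positive real part.

For the Lipschitz law, put $\epsilon:=1/K$, $Y:=Ky$ and $\phi(Y):=-\hat u(Y/K)$. We use only that $\phi$ is odd and Lipschitz, and that

$$\delta\le\phi(Y)/Y\le1,$$

with each bound attained in every interval $[\ell,(1+\delta)\ell]$, $\ell>0$. These properties are unchanged by rescaling the state.

Write $w=\rho\sin\vartheta$ and $v=\rho\cos\vartheta$. Then (13) becomes

$$\epsilon\dot Y=w-\phi(Y),\qquad \dot\rho=\epsilon Y(2\sin\vartheta+8\cos\vartheta),\qquad \dot\vartheta=1+\epsilon\frac Y\rho(2\cos\vartheta-8\sin\vartheta).$$

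Where $|Y|\ge2\rho/\delta$, we have $\epsilon\frac d{dt}|Y|\le-\frac\delta2|Y|$ and $|\dot\rho|\le9\epsilon|Y|$. For $\epsilon<\delta/6$, the cone $|Y|\le2\rho/\delta$ is therefore forward invariant, and solutions decay exponentially while outside it. Inside it, $\dot\vartheta=1+O(\epsilon)$ and $\dot\rho/\rho=O(\epsilon)$.

It remains to prove the following for small $\epsilon$: on every half-turn $\vartheta\in[n\pi,(n+1)\pi]$ that is preceded by a complete half-turn in the cone, $\ln\rho$ decreases by at least $\epsilon/20$.

Take any sequence of such half-turns with $\epsilon\to0$, and use $\vartheta$ as the independent variable. By oddness and rescaling, assume $n=0$ and $\rho(0)=1$. Then $\rho\to1$ and $w\to\sin\vartheta$ uniformly on $[-\pi,\pi]$, and eventually $|Y|\le3/\delta$. Set $S(\vartheta):=\sin(\min\{\vartheta,\pi/2\})$ and fix $\vartheta_0\in(0,\pi)$.

*(a) Lower bound.* Let $0<\ell<\sin\vartheta_0$. On a fixed interval ending at $\vartheta_0$, the quantity $w-\phi(Y)$ exceeds a positive constant whenever $Y\le\ell$. So $Y$ passes $\ell$ in time $O(\epsilon)$ and stays above it. Hence $\liminf Y(\vartheta_0)\ge\sin\vartheta_0$.

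*(b) Upper bound.* The symmetric argument gives $Y(-\pi/2)<0$ eventually. Since $w\le0$ on $[-\pi/2,0]$, it follows that $Y(0)\le0$. Let $\ell>S(\vartheta_0)$. There is a level in $[\ell,(1+\delta)\ell]$ at which $\phi(Y)=Y$. Eventually $w<\ell$ on $[0,\vartheta_0]$, so this level cannot be crossed upwards. Hence $\limsup Y(\vartheta_0)\le(1+\delta)S(\vartheta_0)$.

*(c) Holding after the peak.* Suppose $\vartheta_0\ge\pi/2$ and $\sin\vartheta_0>\delta$, and let $0<\ell<1$. By (a), eventually $Y(\pi/2)>\ell$. There is a level in $[\ell/(1+\delta),\ell]$ at which $\phi(Y)=\delta Y<\delta$. Eventually $w>\delta$ on $[\pi/2,\vartheta_0]$, so this level cannot be crossed downwards. Hence $\liminf Y(\vartheta_0)\ge1/(1+\delta)$.

Together these give, pointwise, $\limsup|Y-S|\le\delta$ on $(0,\pi-\arcsin\delta)$, and $\limsup|Y-S|\le1$ on the rest of $(0,\pi)$. By Fatou's lemma,

$$\limsup\frac{\ln\rho(\pi)}\epsilon\le\int_0^\pi S(\vartheta)(2\sin\vartheta+8\cos\vartheta)\,d\vartheta+9(\pi\delta+\arcsin\delta).$$

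The integral equals $\pi/2-2<-0.429$. For $\delta=1/100$, the last term is below $0.373$. The right-hand side is therefore less than $-1/20$. Since the sequence was arbitrary, the required decrease holds uniformly for all small $\epsilon$, and global exponential stability follows. ∎
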